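\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bE}{\mathbb E}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\polylog}{\mathrm{polylog}}

\title{Near-Tight Bounds for Explainable $k$-Means on Sparse Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clustering is explainable if it is produced by a decision tree with $k$ leaves, each of whose tests compares one coordinate with a threshold. Charikar and Hu (SODA 2022) proved that in $d$ dimensions, this requirement multiplies the optimal $k$-means cost by $k^{1-2/d}$ in the worst case, up to poly-logarithmic factors in $k$. Many data sets have high dimension, but only a small number $s$ of nonzero coordinates per point. Can $d$ be replaced by $s$ in their bound?

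We show that it cannot, and we determine the correct exponent. We construct $s$-sparse points on which every explainable clustering loses a factor of $k^{1-1/s}/\polylog(k)$. We also give an efficient algorithm that loses only $k^{1-1/s}\,\polylog(k)$, in any ambient dimension. Thus $s$-sparse data is as hard to explain as dense data in $2s$ dimensions. In particular, the loss for $s=2$ is about $\sqrt k$, although it is poly-logarithmic in the plane. The algorithm only needs the centroids to be sparse.
\end{abstract}

\section{Introduction}
A decision tree justifies the cluster of a point by a list of statements such as ``feature $j$ is at most $\theta$''. Dasgupta, Frost, Moshkovitz, and Rashtchian \cite{DFMR20} asked what such justifications cost. They call a clustering explainable if it comes from a tree of this kind with $k$ leaves. Its \emph{competitive ratio} is its cost divided by the minimum cost of an unrestricted clustering with $k$ clusters.

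For the $k$-means cost, the ratio can be large. Some inputs force a ratio of $\Omega(k)$ \cite{GJPS21,EMN22}, and $O(k\log\log k)$ is always achievable \cite{GPSY23}. Charikar and Hu \cite{CH22} found that low dimension brings a polynomial saving: in $\bR^d$, the worst-case ratio is $k^{1-2/d}$ up to a factor of $\polylog(k)$. The saving disappears once $d=\Omega(\log k)$.

Word counts, shopping baskets, and ratings have far more than $\log k$ features. However, each point uses only a few of them. A point with at most $s$ nonzero coordinates is called \emph{$s$-sparse}. It lies in an $s$-dimensional subspace that is aligned with the cuts available to the tree, so one might hope for the ratio $k^{1-2/s}$. On the other hand, the saving in \cite{CH22} comes from a volume argument, and volume gives no control here: a unit ball can contain arbitrarily many well-separated sparse points. To our knowledge, the best bounds for $s$-sparse data were the lower bound $k^{1-2/s}/\polylog(k)$ inherited from $\bR^s$ and the near-linear upper bound for general data. For $s=2$, every exponent between $0$ and $1$ was possible.

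\paragraph{Our results.}
Let $\mathrm{price}(k,s)$ be the supremum, over all $s$-sparse data sets in all dimensions, of the best competitive ratio of an explainable clustering. We prove that for all $k\ge2$ and $s\ge1$,
\[
\Omega\big(k^{1-1/s}(\log k)^{-3}\big)\ \le\ \mathrm{price}(k,s)\ \le\ O\big(k^{1-1/s}(\log k)^{11}\big).
\]
For every fixed $s\ge 2$, both sides improve the earlier bounds by a factor of $k^{1/s}/\polylog(k)$.

The lower bound also tracks the ambient dimension $d$. For fixed $s\ge2$ and $d\ge 3s$, it is $\Omega(k^{1-2/s}\min\{d,k^{1/s}\}/\log k)$ (Theorem~\ref{thm:lb}). Hence an extension of \cite{CH22} that has $s$ in place of $d$ in the exponent must pay a factor nearly linear in $d$. We do not prove a matching upper bound for the intermediate range $\polylog(k)\ll d\ll k^{1/s}$.

The upper bound comes from a randomized algorithm that looks only at the centroids of a given clustering (Theorem~\ref{thm:ub} and Corollary~\ref{cor:ub}). It places no restriction on the data points. After a translation, it therefore also applies to dense data whose centroids each differ from a common baseline in at most $s$ features.

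\paragraph{Technical overview.}
Treat $s$ as a constant and ignore logarithmic factors. For the lower bound, $k^{1/s}$ coordinates suffice to give the $k$ centroids different supports and keep them far apart. Each coordinate then carries $k^{1-1/s}$ centroids, which we spread out so that every threshold cuts through a cluster. One such cut gives only the ratio $k^{1-2/s}$. The further factor $k^{1/s}$ arises because a cut removes only few centroids from the side containing the origin, so the tree must cut a constant fraction of all coordinates. The danger is a cascade, in which removed centroids leave gaps where other coordinates can be cut for free. An expansion property of the supports rules this out.

For the upper bound, consider a set of centroids of diameter $L$. A random cut that stays at distance $L/m$ from all of them loses a factor of $m$. A typical cut comes closer than that to about $k/m$ centroids, and we protect such a centroid $y$ in one of two ways.

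If $y$ lies in a fairly wide slab with at most $m$ centroids, we first cut out this slab with two \emph{fences}. Inside it, there is room for a cut with margin $L/m$. A fence around a slab of width $w\ll L$ may itself send points to distance $L$. We make up for this by building it only with probability $w^2/L^2$.

If there is no such slab, then $y$ is in a crowded part of space. We then find a nearby \emph{substitute} centroid on the other side of the cut, which serves the points that $y$ loses. The difficulty is that the fences depend on the position of the cut, and they may remove exactly the substitutes we need. We therefore prepare substitutes that survive \emph{every} choice of $k/m$ fences. Each centroid uses at most $s-1$ coordinates besides the one being cut, so by the skew Bollob\'as inequality, $(k/m)^{s-1}$ substitutes suffice for each location along that coordinate. The cut has to avoid them, which is possible if $(k/m)^{s-1}\le m$. This gives $m=k^{1-1/s}$.

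\paragraph{Related work.}
Laber and Murtinho \cite{LM21} gave the first dimension-dependent ratios. Near-linear ratios for $k$-means were obtained in \cite{MS21,GJPS21,EMN22} by random cuts that depend only on the centroids. Makarychev and Shan \cite{MS22} showed that $(1+\delta)k$ leaves allow a poly-logarithmic ratio for fixed $\delta>0$; our trees have at most $k$ leaves.

Several of our ingredients are borrowed. Keeping random thresholds away from centroids in order to handle squared distances is an idea of \cite{MS21,EMN22}. Forbidden regions, and re-assignment to a nearby centroid across the cut, come from \cite{CH22}. Our substitutes form a representative family in the sense of parameterized algorithms \cite{Mon85,FLPS16}. Placing points one step from their centroids so as to obstruct all thresholds is standard \cite{DFMR20,LM21,GJPS21,CH22}. Following the origin's path through the tree, with many copies of each centroid, appears in the hitting set constructions of \cite{BFG22,GPSY23}.

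\paragraph{Paper organization.}
Section~\ref{sec:prelim} sets up notation. Section~\ref{sec:ub} proves the upper bound. Section~\ref{sec:lb} proves the lower bound and can be read on its own. Appendix~\ref{sec:helper} contains the set-pair inequality that we use.

\section{Preliminaries}\label{sec:prelim}
We write $[d]=\{1,\dots,d\}$. For $x\in\bR^d$, let $x(j)$ be its $j$-th coordinate and let $\supp(x)=\{j:x(j)\ne0\}$. The standard basis vectors are $e_1,\dots,e_d$. The \emph{cut} $(j,\theta)$ has the two sides $\{x:x(j)\le\theta\}$ and $\{x:x(j)>\theta\}$, and it \emph{separates} two points if they are on different sides. A \emph{decision tree} is a rooted binary tree with a cut at each internal node. A point travels from the root to a leaf, going left or right according to its side of each cut.

A \emph{$k$-clustering} of points $x_1,\dots,x_n$, which need not be distinct, consists of centroids $y_1,\dots,y_k$ and a map $\xi:[n]\to[k]$. Its cost is $\sum_i\|x_i-y_{\xi(i)}\|_2^2$. It is \emph{$k$-explainable} if, for some decision tree with at most $k$ leaves, points that reach the same leaf have the same value of $\xi$.

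A \emph{slab} is a set $\{x:x(j)\in I\}$, where $I$ is a possibly unbounded interval. All constants in asymptotic notation are absolute. Running times count operations on real numbers, including rounding and uniform sampling.

\section{Explainable $k$-means with sparse centroids}\label{sec:ub}

\begin{theorem}\label{thm:ub}
Let $k\ge2$ and $1\le s\le k$. There is a randomized algorithm, running in expected polynomial time, that takes a set $Y\subseteq\bR^d$ of at most $k$ centroids, all $s$-sparse, and outputs a decision tree $T$ with the following properties.
\begin{enumerate}
\item Every leaf is reached by exactly one centroid. Write $T(x)$ for the centroid in the leaf of $x$.
\item For every $x\in\bR^d$ and every $y\in Y$,
\[
\bE\,\|x-T(x)\|_2^2\le O\big(k^{1-1/s}s^4(\log k)^7\big)\cdot\|x-y\|_2^2 .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:ub}
For all $k\ge2$ and $s\ge1$, given $s$-sparse points in any dimension, one can compute in expected polynomial time a $k$-explainable clustering with expected competitive ratio $O(k^{1-1/s}(\log k)^{11})$.
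\end{corollary}
\begin{proof}
If $s>\log_2k$, then $k^{1-1/s}\ge k/2$, and the $O(k\log k)$-competitive algorithm of \cite{EMN22} suffices. Otherwise, compute a constant-factor approximate clustering \cite{KMN04}. Replace each centroid by the best data point of its cluster. This at most doubles the cost, because a uniformly random point of a cluster costs twice as much as the mean in expectation. Apply Theorem~\ref{thm:ub} to the new centroids and sum over the points.
\end{proof}

The rest of this section proves Theorem~\ref{thm:ub}. We assume $|Y|\ge2$ and set
\[
h=\lceil7\log_2k\rceil+6,\qquad m=\big\lceil Csh^3k^{1-1/s}\big\rceil,
\]
where $C\ge64$ is a large absolute constant, chosen in Lemma~\ref{lm:special}.

\subsection{Candidates and fences}
Let $n_j$ be the number of centroids with $y(j)\ne0$, so that $\sum_jn_j\le sk$. Coordinate $j$ is \emph{heavy} if $n_j>m$, and \emph{light} otherwise. A \emph{thin set} is a set of size at most $m$ that is the intersection of $Y$ with a slab. The centroids use at most $sk$ coordinates, so there are at most $sk^3$ thin sets.

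A \emph{level} is a number $2^i$ with $i\in\bZ$. A \emph{segment} of level $L$ is an interval $J=[aL,(a+1)L)$, with $a\in\bZ$, on the axis of a specified coordinate $j$. A set of centroids \emph{spans} $J$ if it contains $y,y'$ with $y(j)<aL$ and $y'(j)\ge(a+1)L$. We call $J$ a \emph{splitting segment} if it is spanned by a pair with $\|y-y'\|_\infty<4L$. Each pair accounts for at most two levels, $2s$ coordinates, and three segments per level and coordinate. Hence there are at most $6sk^2$ splitting segments.

For every segment, draw $h$ \emph{candidates} uniformly from its middle half, all independently. Only polynomially many of them will be inspected by the algorithm. A candidate of level $L$ is at distance at least $L/4$ from $0$ and from the endpoints of its segment. For every interval $I$ on a given axis,
\begin{equation}\label{eq:density}
\bE\big[\text{number of level-$L$ candidates in $I$}\big]\le 2h|I|/L .
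\end{equation}

\begin{definition}[Isolation radius]
For $v\in\bR$, let $\tau_j(v)$ be the least $r\ge0$ such that $[v-r,v+r]$ contains $0$, or contains $y(j)$ for more than $m$ centroids $y$. For $y\in Y$, let $\tau(y)=\max_j\tau_j(y(j))$, and fix a coordinate $j_y$ attaining the maximum.
\end{definition}
Each $\tau_j$ is $1$-Lipschitz. If $j$ is light, then $\tau_j(v)=|v|$. The set
\[
Z_y=\{y'\in Y:|y'(j_y)-y(j_y)|<\tau(y)\}
\]
is thin.

\begin{definition}[Fence segments and blockers]
Let $\tau(y)>0$, and let $w$ be the level with $8w\le\tau(y)<16w$. The \emph{fence segments} of $y$ are the two level-$w$ segments of coordinate $j_y$ that are adjacent to the one containing $y(j_y)$.

We say that $y$ \emph{blocks at level $L$} if $L/k\le\tau(y)<4L$ and some splitting segment of level $L$, in some coordinate $j$, has a candidate $\theta$ with
\[
|\theta-y(j)|\le\frac{\tau(y)^2}{mL}.
\]
A \emph{blocker} is a centroid that blocks at some level. Let $U_{J,L}$ be the indicator of the event that $J$ is a fence segment of a centroid that blocks at level $L$.
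\end{definition}
Fence segments are determined by $Y$, and $U_{J,L}$ depends only on the candidates of level $L$.

\begin{lemma}\label{lm:fence}
Let $J$ be a fence segment of level $w$ in coordinate $j$.
\begin{enumerate}
\item We have $6w\le\tau_j(v)\le18w$ for all $v\in J$, and the set $Z_J=\{y\in Y:y(j)\in J\}$ is thin.
\item We have $U_{J,L}=0$ unless $2w<L<16kw$. Moreover, $\sum_L L^2\,\bE U_{J,L}=O(sh^2w^2)$.
\end{enumerate}
In addition, the expected number of blockers is at most $86shk/m$.
\end{lemma}
\begin{proof}
Let $J$ be a fence segment of $y$. All of $J$ is within $2w$ of $y(j)$. The first item follows from the Lipschitz property and from $Z_J\subseteq Z_y$.

Suppose a centroid $y'$ blocks at level $L$ through a candidate in coordinate $j'$. Since $\tau(y')^2/(mL)<L/4$, we have $j'\in\supp(y')$. So \eqref{eq:density} gives
\begin{equation}\label{eq:block}
\Pr[y'\text{ blocks at level }L]\le\frac{4sh\,\tau(y')^2}{mL^2}.
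\end{equation}
Every $y'$ that has $J$ as a fence segment satisfies $8w\le\tau(y')<16w$ and $|y'(j)-y(j)|<3w$. The first condition gives the range of $L$, which contains $O(h)$ levels. The second gives $y'\in Z_y$, so there are at most $m$ such centroids. Thus $\bE U_{J,L}=O(shw^2/L^2)$, which proves the second item. Finally, summing \eqref{eq:block} over all $y'$ and all levels $L>\tau(y')/4$ gives at most $k\cdot(4sh/m)\cdot(64/3)\le86shk/m$.
\end{proof}

\subsection{Forbidding}
Let $J$ be a segment of level $L$ in coordinate $j$. For $Z\subseteq Y$, write $N(Z,r)=\bigcup_{y\in Z}[y(j)-r,y(j)+r]$. For each thin set $Z$, define the forbidden region
\begin{equation}\label{eq:Fthin}
F(J,Z)=N\Big(Y,\frac{L}{16k}\Big)\cup N\Big(Z,\frac{L}{16m}\Big).
\end{equation}
Its length is at most $L/4$.

When $J$ is a splitting segment, we need one more forbidden region, for sets of centroids that are too large to be avoided with margin $L/16m$. The following definitions are all relative to this $J$.

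\paragraph{Atoms.}
A segment of level $w$ in coordinate $j'$ is \emph{crowded} if it contains a point $v$ with $\tau_{j'}(v)\le18w$. By Lemma~\ref{lm:fence}, every fence segment is crowded. For each $j'\ne j$, cut the axis of $j'$ at all candidates of its crowded segments whose levels lie in $[L/2k^2,\,4kL]$. The resulting intervals are the \emph{atoms} of $j'$. Atoms of different coordinates are regarded as different. For $y\in Y$, let
\[
S_y=\big\{\text{the atom of $j'$ containing }y(j')\ :\ j'\in\supp(y)\setminus\{j\}\big\}.
\]
A coordinate is \emph{special} if it is heavy or equals $j_y$ for some blocker $y$. An atom is special if its coordinate is.

\begin{lemma}\label{lm:special}
If there are at most $344shk/m$ blockers, then there are at most $k^{1/s}/2$ special atoms.
\end{lemma}
\begin{proof}
Extend a crowded segment of level $w$ in coordinate $j'$ by $18w$ in both directions. The extension contains $0$, or it contains the nonzero values $y(j')$ of more than $m$ centroids. Each real number lies in the extensions of $37$ segments of level $w$. So $j'$ has at most $37(1+n_{j'}/m)$ crowded segments per level. We use $O(h)$ levels and $h$ candidates per segment, so $j'$ has $O(h^2(1+n_{j'}/m))$ atoms.

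There are at most $sk/m$ heavy coordinates. Hence the sum of $1+n_{j'}/m$ over the special coordinates is $O(shk/m)$. The number of special atoms is therefore $O(sh^3k/m)$, which is at most $k^{1/s}/2$ when $C$ is large enough.
\end{proof}

Which atoms are special depends on the candidates of $J$ itself. The next definition removes this dependence by preparing for every small set of atoms.

\paragraph{Essential centroids.}
Let $q$ be a level with $L/k\le q\le L/8$. Cut $J$ at all candidates of its sub-segments whose levels lie in $[q,L/2]$. This gives at most $2hL/q$ \emph{pieces}, each of length at most $2q$. Consider the centroids with
\[
y(j)\in J\setminus\{0\}\qquad\text{and}\qquad\tau(y)\le q .
\]
Put two of them in the same \emph{$q$-group} if their $j$-th coordinates lie in the same piece and their supports contain the same number of heavy coordinates other than $j$. On each group, fix one linear order by increasing $y(j)$ and one by decreasing $y(j)$, breaking ties by a fixed rule.

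\begin{definition}[Essential centroid]
A centroid $g$ is \emph{$q$-essential} if there is a set $M$ of at most $k^{1/s}/2$ atoms such that, in one of the two orders, $g$ is the first member of its $q$-group with $S_g\cap M=\emptyset$.
\end{definition}
Let $E_q$ be the set of $q$-essential centroids, and define
\begin{equation}\label{eq:Fmain}
F^*(J)=N\Big(Y,\frac L{16k}\Big)\cup\bigcup_{L/k\le q\le L/8}N\Big(E_q,\frac{q^2}{mL}\Big).
\end{equation}

\begin{lemma}\label{lm:forbidden}
The region $F^*(J)$ has length at most $L/4$, and it does not depend on the candidates of $J$.
\end{lemma}
\begin{proof}
The definition uses only candidates of other coordinates and of proper sub-segments of $J$. Every member of a $q$-group has $|S_y|\le s-1$. Let $b=\lfloor k^{1/s}/2\rfloor$, so that $b+1\le k^{1/s}$. By Claim~\ref{cl:first}, each group and each order contribute at most $(b+1)^{s-1}\le k^{1-1/s}$ essential centroids. There are at most $2shL/q$ groups, so $|E_q|\le4shk^{1-1/s}L/q$. The length of $F^*(J)$ is thus at most
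\[
\frac L8+\sum_{q\le L/8}\frac{8shk^{1-1/s}q}{m}\le\frac L8+\frac{2shk^{1-1/s}L}{m}\le\frac L4 .\qedhere
\]
\end{proof}

The algorithm does not need to enumerate all sets $M$. For $y\in Y$, let $M_y$ be the set of special atoms that are not in $S_y$. Define $\widehat E_q$ like $E_q$, but let $M$ range over the sets $M_y$ instead. Define $\widehat F(J)$ by \eqref{eq:Fmain} with $\widehat E_q$ in place of $E_q$. This region can be computed in polynomial time.

We call the candidates \emph{good} if both of the following hold.
\begin{enumerate}
\item Every splitting or fence segment $J$ has a candidate outside $F(J,Z)$, for each thin set $Z$.
\item Every splitting segment $J$ has a candidate outside $\widehat F(J)$.
\end{enumerate}

\begin{lemma}\label{lm:good}
The candidates are good with probability at least $1/2$.
\end{lemma}
\begin{proof}
Each of the regions $F(J,Z)$ and $F^*(J)$ is independent of the candidates of $J$, and covers at most half of the interval from which they are drawn. It therefore contains all of them with probability at most $2^{-h}$. There are at most $(6sk^2+2k)(sk^3+1)\le14k^7$ such regions. So with probability at least $3/4$, each of them misses a candidate of its segment. By Lemma~\ref{lm:fence} and Markov's inequality, the hypothesis of Lemma~\ref{lm:special} also holds with probability at least $3/4$. In that case $|M_y|\le k^{1/s}/2$ for all $y$, and hence $\widehat F(J)\subseteq F^*(J)$ for all $J$.
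\end{proof}

\subsection{Building a decision tree}
The algorithm redraws all candidates until they are good. It then grows a tree from a single leaf. The \emph{cell} of a node is the set of centroids that reach it. A cell is \emph{thin} if it is contained in a thin set. There is one phase for each level $L$, in decreasing order, and phase $L$ has two steps.

\begin{enumerate}
\item \textbf{Fencing.} For each fence segment $J$ with $U_{J,L}=1$, take its first candidate outside $F(J,Z_J)$. Apply the corresponding cut to every current leaf whose cell has centroids on both sides of it. These cuts are called \emph{fences}.
\item \textbf{Splitting.} For each splitting segment $J$ of level $L$ in turn, cut every current leaf whose cell spans $J$. If the cell is contained in a thin set $Z$, cut at a candidate of $J$ outside $F(J,Z)$. Otherwise, cut at a candidate of $J$ outside $\widehat F(J)$. These cuts are called \emph{splits}.
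\end{enumerate}

A phase does nothing unless its level has a splitting segment, so the expected running time is polynomial. Every cut leaves a centroid on each side.

\begin{lemma}\label{lm:diam}
During phase $L$, the cell of every leaf has $\ell_\infty$ diameter less than $4L$. At the end of the algorithm, every leaf has exactly one centroid.
\end{lemma}
\begin{proof}
The bound holds for all sufficiently large $L$. If it holds in phase $L$, then every level-$L$ segment spanned by the cell of a leaf is a splitting segment. After the phase, no such cell spans a level-$L$ segment, so all diameters are less than $2L$. Both statements follow by induction.
\end{proof}

The \emph{level} of a cut is the level of the segment it came from. We record three facts that follow from the construction and Lemma~\ref{lm:fence}.
\begin{itemize}
\item[(C1)] A split made in phase $L$ has level $L$. A fence made in phase $L$ has level in $(L/16k,\,L/2)$.
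\item[(C2)] A cut $(j,\theta)$ of level $w$ satisfies $|\theta-y(j)|>w/16k$ for all $y\in Y$.
\item[(C3)] A fence $(j,\theta)$ of level $w$ satisfies $|\theta-y(j)|>w/16m$ for all $y\in Y$. A split of a thin cell satisfies the same bound for all $y$ in that cell.
\end{itemize}

\subsection{Finding a substitute}
The next lemma shows that a split passing very close to a centroid $y$ always has a nearby centroid $g$ on its other side. Moreover, until the cells become small, only certain fences can come between $y$ and $g$.

\begin{lemma}\label{lm:substitute}
Suppose that in phase $L$, a node $u$ receives the split $(j,\theta)$. Suppose that a centroid $y$ in its cell has $\ell:=|\theta-y(j)|\le L/64m$. Let $q$ be the least level with $q\ge\sqrt{m\ell L}$. Then there is a centroid $g$ with the following properties.
\begin{enumerate}
\item $\|y-g\|_\infty\le2q$.
\item The centroid $g$ is in the cell of $u$, and $(j,\theta)$ separates $y$ from $g$.
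\item Suppose a cut $(j',\theta')$ is made strictly below $u$, in a phase $L'\ge8q$, and separates $y$ from $g$. Then it is a fence of level at most $q$, and $j'\in\supp(y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $J$ be the segment of the split. By (C3), the cell of $u$ is not thin, so $\theta\notin\widehat F(J)$. We have $q\le L/8$, and (C2) gives $q\ge L\sqrt{m/16k}\ge L/k$. Since $\ell<L/4$, we also have $y(j)\in J\setminus\{0\}$.

We claim that $\tau(y)\le q$. If $\tau(y)\ge4L$, then the cell of $u$ is contained in $Z_y$ by Lemma~\ref{lm:diam}. If $q<\tau(y)<4L$, then $\ell\le q^2/(mL)\le\tau(y)^2/(mL)$, so $y$ blocks at level $L$. After the fencing step, the cell containing $y$ lies between the thresholds chosen in the two fence segments of $y$, so again it is contained in $Z_y$. Both cases would make the cell thin, and the claim follows. Thus $y$ belongs to a $q$-group.

\emph{Choice of $g$.} Assume $\theta>y(j)$. The other case is symmetric and uses the other order. Let $g$ be the first member of the group of $y$, in decreasing order, with $S_g\cap M_y=\emptyset$. Since $y$ itself satisfies this condition, $g$ exists and $g(j)\ge y(j)=\theta-\ell$. Since $g\in\widehat E_q$, we have $|g(j)-\theta|>q^2/(mL)\ge\ell$. Hence $g(j)>\theta$. The condition $S_g\cap M_y=\emptyset$ says the following.
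\begin{quote}
$(*)$ For each special $j'\ne j$, either $g(j')=0$, or $g(j')$ and $y(j')$ are both nonzero and lie in the same atom.
\end{quote}
The supports of $y$ and $g$ contain equally many heavy coordinates other than $j$. By $(*)$, they contain the same ones. So for every heavy $j'\ne j$, the values $y(j')$ and $g(j')$ lie in the same atom.

\emph{Distance.} In coordinate $j$, the two values lie in one piece, so they differ by at most $2q$. In a light coordinate, both lie in $[-q,q]$, because $\tau(y),\tau(g)\le q$. In a heavy coordinate $j'\ne j$, consider the two level-$q$ segments adjacent to the one containing $y(j')$. They lie within $2q$ of $y(j')$, so $\tau_{j'}\le3q$ on them and they are crowded. Their candidates are atom boundaries, so $|y(j')-g(j')|\le2q$. This proves item 1.

\emph{Cuts between $y$ and $g$.} Let $(j',\theta')$ be any cut of the tree that is made in a phase $L'\ge8q$ and separates $y$ from $g$. Let $w$ be its level. Then $|\theta'-y(j')|\le2q$, and so $\tau_{j'}(\theta')\le3q$. By (C1) and (C2),
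\[
L/2k^2\le L'/16k<w<32kq\le4kL .
\]
The segment of this cut is crowded: this is always so for a fence, and for a split we have $\tau_{j'}(\theta')\le3q\le w$. Consequently, if $j'\ne j$, then $\theta'$ is an atom boundary. This rules out heavy $j'\ne j$. For light $j'\ne j$ we have $|\theta'|\le q<L'/4$, so the cut is a fence. Then $j'$ is special, and $(*)$ forces $g(j')=0$. Only two possibilities remain:
\begin{itemize}
\item[(a)] $j'\ne j$ is light, and the cut is a fence that separates $y$ from the origin;
\item[(b)] $j'=j$ and $\theta'\in J$.
\end{itemize}

If $g$ were not in the cell of $u$, the cut at some ancestor of $u$ would separate $y$ from $g$. That cut is made in a phase $L'\ge L\ge8q$. In case (a), the side containing $y$ has at most $n_{j'}\le m$ centroids, so the cell of $u$ would be thin. In case (b), the cell of $u$ could not span $J$. Both are impossible, which proves item 2.

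Now let the cut be strictly below $u$. In both cases $j'\in\supp(y)$. In case (b), the cut is not a split of level $L$, since no cell below $u$ spans $J$. Nor is it a split of level in $[8q,L/2]$, since $y(j)$ and $g(j)$ lie in one piece. So in both cases it is a fence, and Lemma~\ref{lm:fence} gives $6w\le\tau_{j'}(\theta')\le3q$. This proves item 3.
\end{proof}

\subsection{Bounding the cost}
Fix $x\in\bR^d$ and $y\in Y$, and let $\Delta_j=|x(j)-y(j)|$. We bound $\|T(x)-y\|_\infty^2$ by quantities that depend on the candidates but not on the choices made by the algorithm.

For a segment $J$ of coordinate $j$, let $X_J$ be the number of its candidates between $x(j)$ and $y(j)$, endpoints included. Let $X_{j,L}$ be the sum of $X_J$ over the level-$L$ segments of coordinate $j$. By \eqref{eq:density}, $\bE X_{j,L}\le2h\Delta_j/L$. Define
\[
\mathcal I=\{(j,L):j\in\supp(y),\ 64m\Delta_j<L\le16k\Delta_j\},\qquad\rho_{j,L}=2\sqrt{m\Delta_jL}.
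\]
Each coordinate occurs in $O(h)$ pairs of $\mathcal I$. We also need two deterministic families of fence segments. Writing $j'$ and $w$ for the coordinate and level of a fence segment $J$,
\begin{itemize}
\item $J\in\mathcal F$ if $w\le16m\Delta_{j'}$;
\item $J\in\mathcal N_{j,L}$ if $j'\in\supp(y)$, $w\le\rho_{j,L}$, and $J$ has a point within $2\rho_{j,L}$ of $y(j')$.
\end{itemize}
Let
\begin{align*}
\Phi_1&=\sum_j\ \sum_{L\le64m\Delta_j}X_{j,L}\,L^2, &
\Phi_2&=\sum_{J\in\mathcal F}\sum_LX_J\,U_{J,L}\,L^2,\\
\Phi_3&=\sum_{(j,L)\in\mathcal I}X_{j,L}\,\rho_{j,L}^2, &
\Phi_4&=\sum_{(j,L)\in\mathcal I}X_{j,L}\sum_{\substack{(j',L')\in\mathcal I\setminus\{(j,L)\}\\L'\le L}}X_{j',L'}\,(L')^2,\\
\Phi_5&=\sum_{(j,L)\in\mathcal I}X_{j,L}\sum_{J\in\mathcal N_{j,L}}\sum_{L'<L}U_{J,L'}\,(L')^2 .
\end{align*}
The first two terms pay the diameter of a cell when a cut separates $x$ from $y$. The third pays for moving $x$ to a substitute. The last two pay for losing that substitute later.

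\begin{lemma}\label{lm:charge}
If the candidates are good, then $\|T(x)-y\|_\infty^2\le O(\Phi_1+\dots+\Phi_5)$.
\end{lemma}
\begin{proof}
We start with an observation. Let $(j',\theta')$ be any cut made in phase $L'$ that separates $x$ from $y$. Then
\begin{equation}\label{eq:dichotomy}
(L')^2\le\Phi_1+\Phi_2,\quad\text{or the cut is a split with }(j',L')\in\mathcal I\text{ and }X_{j',L'}\ge1 .
\end{equation}
Indeed, if the cut is a fence, then its segment is in $\mathcal F$ by (C3), and $(L')^2\le\Phi_2$. If it is a split with $L'\le64m\Delta_{j'}$, then $(L')^2\le\Phi_1$. For any other split, (C2) gives $L'\le16k\Delta_{j'}$, and $|\theta'|\ge L'/4>\Delta_{j'}$ gives $y(j')\ne0$.

Assume $T(x)\ne y$. Let $u$ be the node where the paths of $x$ and $y$ diverge. Let $(j,\theta)$ be its cut and $L$ its phase. By Lemma~\ref{lm:diam}, $\|T(x)-y\|_\infty<4L$. By \eqref{eq:dichotomy}, we may therefore assume that the cut is a split with $(j,L)\in\mathcal I$ and $X_{j,L}\ge1$. Then $|\theta-y(j)|\le\Delta_j<L/64m$, so Lemma~\ref{lm:substitute} provides a centroid $g$ and a level $q\le\rho_{j,L}$. The points $x$ and $g$ reach the same child of $u$.

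If $T(x)=g$, or if the paths of $x$ and $g$ diverge in a phase $L'\le4q$, then $\|T(x)-y\|_\infty\le18q$. This case is covered by $q^2\le\Phi_3$.

Otherwise the two paths diverge at a cut $(j',\theta')$ strictly below $u$, made in a phase $L'$ with $8q\le L'\le L$. Then $\|T(x)-y\|_\infty\le4L'+2q\le5L'$. This cut separates $y$ from either $x$ or $g$.

Suppose it separates $y$ from $x$. It is not a level-$L$ split in coordinate $j$, because $x(j)$ and $y(j)$ both lie in the segment used at $u$, and no cell below $u$ spans that segment. So \eqref{eq:dichotomy} gives $(L')^2\le\Phi_1+\Phi_2+\Phi_4$.

Suppose it separates $y$ from $g$. By Lemma~\ref{lm:substitute}, it is a fence whose segment is in $\mathcal N_{j,L}$. Within a phase, fences come before splits, so $L'<L$. Hence $(L')^2\le\Phi_5$.
\end{proof}

\begin{lemma}\label{lm:expect}
Without conditioning on good candidates, $\bE[\Phi_1+\dots+\Phi_5]\le O(s^2h^4m)\,\|x-y\|_2^2$.
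\end{lemma}
\begin{proof}
In each product of two random variables above, the factors depend on the candidates of disjoint sets of segments, so they are independent. For $\Phi_2$, this uses that $U_{J,L}=0$ unless $L$ exceeds the level of $J$. Using Lemma~\ref{lm:fence} and summing geometric series, we get
\begin{align*}
\bE\Phi_1&\le\sum_j\sum_{L\le64m\Delta_j}2h\Delta_jL=O(hm)\,\|x-y\|_2^2,\\
\bE\Phi_2&\le\sum_j\sum_{w\le16m\Delta_j}\frac{2h\Delta_j}{w}\cdot O(sh^2w^2)=O(sh^3m)\,\|x-y\|_2^2,\\
\bE\Phi_3&\le\sum_{(j,L)\in\mathcal I}8hm\Delta_j^2=O(h^2m)\,\|x-y\|_2^2,\\
\bE\Phi_4&\le\sum_{(j,L)\in\mathcal I}\ \sum_{j'\in\supp(y)}\ \sum_{L'\le L}4h^2\Delta_j\Delta_{j'}\frac{L'}{L}
=O(h^3)\Big(\sum_{j\in\supp(y)}\Delta_j\Big)^2=O(sh^3)\,\|x-y\|_2^2 .
\end{align*}
The family $\mathcal N_{j,L}$ has $O(s\rho_{j,L}/w)$ segments of each level $w\le\rho_{j,L}$. So the inner double sum in $\Phi_5$ has expectation
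\[
\sum_{w\le\rho_{j,L}}O(s\rho_{j,L}/w)\cdot O(sh^2w^2)=O(s^2h^2\rho_{j,L}^2).
\]
It follows that $\bE\Phi_5\le O(s^2h^2)\,\bE\Phi_3=O(s^2h^4m)\,\|x-y\|_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
The first property is part of Lemma~\ref{lm:diam}. The $\Phi_i$ are nonnegative, so by Lemma~\ref{lm:good}, conditioning on good candidates at most doubles their expectations. Since $T(x)-y$ is $2s$-sparse, Lemmas~\ref{lm:charge} and~\ref{lm:expect} give
\[
\bE\|x-T(x)\|_2^2\le2\|x-y\|_2^2+4s\,\bE\|T(x)-y\|_\infty^2\le O(s^3h^4m)\,\|x-y\|_2^2 .
\]
Finally, $s^3h^4m=O(k^{1-1/s}s^4(\log k)^7)$.
\end{proof}

\section{Lower Bound}\label{sec:lb}
We describe a construction with three parameters $D,R,P$, bound its competitive ratio in Lemma~\ref{lm:instance}, and choose the parameters in Theorem~\ref{thm:lb}. Let $k,s\ge2$ and $h=\lceil7\log_2k\rceil+6$. Let $D,R\ge1$ and $P\ge2$ be integers, put $d_0=3(s-1)D$, and assume
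\begin{equation}\label{eq:params}
Ph\le(DR)^{s-1},\qquad d_0PRh\le k .
\end{equation}

Divide $[d_0]$ into three classes $V_0,V_1,V_2$, indexed modulo $3$. Divide each class into $s-1$ blocks of $D$ coordinates. A \emph{tag on $V_i$} is a vector that has exactly one nonzero entry in each block of $V_i$, takes these entries from $\{P,2P,\dots,RP\}$, and is zero outside $V_i$. Each class has $(DR)^{s-1}$ tags, and distinct tags are at distance at least $P$. A vector \emph{avoids} a set $M$ of coordinates if its support is disjoint from $M$.

For each $i$ and each $j\in V_i$, we will choose an injection
\[
\phi_j:\{0,\dots,P-1\}\times[h]\to\{\text{tags on }V_{i+1}\}.
\]
We say that $j$ \emph{resists} $M$ if, for every $p$, at least $h/2$ of the tags $\phi_j(p,1),\dots,\phi_j(p,h)$ avoid $M$. Let $\mu=\lceil D/16\rceil$.

\begin{lemma}\label{lm:tags}
The injections can be chosen so that, for every $M\subseteq[d_0]$ of size $\mu$, at least $\mu/2$ of the coordinates in $M$ resist $M$.
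\end{lemma}
\begin{proof}
Injections exist by \eqref{eq:params}. Choose them uniformly and independently. Fix $M$ and $j\in M\cap V_i$. No tag on $V_{i+1}$ uses $j$, so the fraction of these tags that do not avoid $M$ is at most $(\mu-1)/D\le1/16$. When sampling without replacement, the probability that $r$ specified draws all fall in this fraction is at most $16^{-r}$. Hence $j$ fails to resist $M$ with probability at most $P\cdot2^h\cdot16^{-h/2}=P2^{-h}$. These events are independent for different $j$. The probability that the conclusion fails for some $M$ is therefore at most
\[
d_0^{\,\mu}\,2^\mu\,(P2^{-h})^{\mu/2}=(4d_0^2P2^{-h})^{\mu/2}<1,
\]
where we used $d_0,P\le k$.
\end{proof}

\begin{lemma}\label{lm:instance}
Assume \eqref{eq:params} and $d\ge d_0$. There are $O(k^3)$ points in $\bZ^d$, all $s$-sparse, on which every $k$-explainable clustering has competitive ratio $\Omega(P/(sR))$.
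\end{lemma}
\begin{proof}
Take the injections from Lemma~\ref{lm:tags}. For $j\in[d_0]$, $t\in\{0,\dots,PR-1\}$, and $a\in[h]$, define a \emph{site} and its \emph{satellite} by
\[
y_{j,t,a}=t\,e_j+\phi_j(t\bmod P,\,a),\qquad x_{j,t,a}=y_{j,t,a}+e_j .
\]
These points are $s$-sparse, and all their coordinates lie in $[0,PR]$. By \eqref{eq:params}, there are at most $k$ triples $(j,t,a)$. Add \emph{padding sites} $-e_1,-2e_1,\dots$ until there are exactly $k$ distinct sites. The data set consists of $k^2$ copies of each distinct site and one satellite for each triple. Using the sites as centroids shows that the optimal cost is at most $d_0PRh$.

We first show that
\begin{equation}\label{eq:far}
\text{every site $y$ with $y(j)>t$ satisfies }\|y-x_{j,t,a}\|_2\ge P-1 .
\end{equation}
Such a site is not a padding site, so write $y=y_{j',t',a'}$. Let $j\in V_i$. Suppose $j'=j$, so that $t'>t$. If the two tags differ, the distance is at least $P$. If they are equal, then $t'\equiv t\pmod P$ by injectivity, so $t'-(t+1)\ge P-1$. Now suppose $j'\ne j$. Then $j$ is in the support of the tag of $y$, so $j'\in V_{i-1}$ and $y$ vanishes on $V_{i+1}$. But $x_{j,t,a}$ has an entry of size at least $P$ in $V_{i+1}$. This proves \eqref{eq:far}. In particular, no satellite is a site, so the optimal cost is positive.

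Consider any $k$-explainable clustering. We show that its cost is at least $DhP^2/512$. If two distinct sites share a centroid, then the cost is at least $k^2/2$, which suffices because $DhP\le k$ and $P\le k$. So assume they do not. Then the tree has exactly one site in each leaf. Pair each satellite $x$ with its own copy of the site $y$ in its leaf. Whatever their common centroid is, this pair costs at least $\|x-y\|_2^2/2$.

Follow the path of the origin through the tree. Call a cut $(j,\theta)$ on this path \emph{effective} if $j\in[d_0]$ and $0\le\theta<PR$. A satellite or non-padding site can leave the path only at an effective cut in a coordinate of its support.

The effective cuts use at least $\mu$ distinct coordinates. Otherwise, these coordinates are contained in a set $M$ of size $\mu$, and some $j$ resists $M$. Then at least $h/2\ge2$ of the distinct sites $y_{j,0,a}=\phi_j(0,a)$ avoid $M$. They all reach the leaf of the origin, a contradiction.

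Let $M$ consist of the first $\mu$ distinct coordinates used by effective cuts. Take any $j\in M$ that resists $M$. Let $(j,\theta)$ be the first effective cut in coordinate $j$, and let $t=\lfloor\theta\rfloor$. All earlier effective cuts use coordinates in $M\setminus\{j\}$. For at least $h/2$ values of $a$, the satellite $x_{j,t,a}$ avoids $M\setminus\{j\}$, so it reaches this cut. It then goes right, because $t+1>\theta$. The site $y$ in its leaf therefore has $y(j)>\theta\ge t$, and \eqref{eq:far} applies. At least $\mu/2$ coordinates $j\in M$ resist $M$, so the total cost is at least
\[
\frac\mu2\cdot\frac h2\cdot\frac{(P-1)^2}{2}\ge\frac{DhP^2}{512}.
\]
Dividing by $d_0PRh\le3sDPRh$ gives a competitive ratio of at least $P/(1536\,sR)$.
\end{proof}

\begin{theorem}\label{thm:lb}
For all $k,s\ge2$ and $d\ge3s$, there are $O(k^3)$ points in $\bR^d$, all $s$-sparse, on which every $k$-explainable clustering has competitive ratio
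\[
\Omega\left(\frac{k^{1-2/s}\,\min\{d/s,\ k^{1/s}\}}{s^2\log k}\right).
\]
Consequently, $\mathrm{price}(k,s)=\Omega\big(k^{1-1/s}(\log k)^{-3}\big)$ for all $k\ge2$ and $s\ge1$.
\end{theorem}
\begin{proof}
Let $\kappa=k^{1/s}$ and choose
\[
D=\min\big\{\lfloor d/3s\rfloor,\lceil\kappa\rceil\big\},\qquad R=\lceil\kappa/D\rceil,\qquad P=\Big\lfloor\frac{k}{9s\kappa h}\Big\rfloor .
\]
If $P<2$, the claimed bound is $O(1)$, and it holds because every competitive ratio is at least $1$. So assume $P\ge2$. We have $d_0\le d$ and $\kappa\le DR\le\kappa+D\le3\kappa$. Therefore
\[
Ph\le k/\kappa=\kappa^{s-1}\le(DR)^{s-1}\qquad\text{and}\qquad d_0PRh\le9s\kappa Ph\le k,
\]
which is \eqref{eq:params}. Since $R\le3\kappa/D$, Lemma~\ref{lm:instance} gives the ratio
\[
\Omega\Big(\frac{P}{sR}\Big)=\Omega\Big(\frac{kD}{s^2\kappa^2h}\Big).
\]
The first statement follows because $D=\Omega(\min\{d/s,\kappa\})$.

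The second statement is trivial for $s=1$. For $s\ge2$, apply the first statement with large $d$ and with sparsity $s'=\min\{s,\lceil\log_2k\rceil+1\}$. The resulting points are $s$-sparse, $s'=O(\log k)$, and $k^{1-1/s'}\ge k^{1-1/s}/2$.
\end{proof}

\appendix
\section{Helper lemmas and claims}\label{sec:helper}

\begin{lemma}[Skew Bollob\'as inequality \cite{Fra82,Kal84}]\label{lm:skew}
Let $A_1,\dots,A_n$ be sets of size at most $a$, and let $B_1,\dots,B_n$ be sets of size at most $b$. Suppose that $A_i\cap B_i=\emptyset$ for all $i$, and that $A_i\cap B_{i'}\ne\emptyset$ whenever $i<i'$. Then $n\le\binom{a+b}{a}$.
\end{lemma}

\begin{claim}\label{cl:first}
Let $S_1,S_2,\dots$ be a finite sequence of sets of size at most $a$. Call an index $i$ \emph{selectable} if, for some set $M$ of size at most $b$, it is the least index with $S_i\cap M=\emptyset$. Then at most $(b+1)^a$ indices are selectable.
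\end{claim}
\begin{proof}
For each selectable $i$, let $M_i$ be a set witnessing this. The pairs $(S_i,M_i)$ satisfy the hypothesis of Lemma~\ref{lm:skew}. Their number is at most $\binom{a+b}{a}=\prod_{r=1}^a\frac{b+r}{r}\le(b+1)^a$.
\end{proof}

\begin{thebibliography}{DFMR20}
\bibitem[BFG$^+$22]{BFG22} S. Bandyapadhyay, F. V. Fomin, P. A. Golovach, W. Lochet, N. Purohit, and K. Simonov. How to find a good explanation for clustering? In \emph{AAAI}, 2022.
\bibitem[CH22]{CH22} M. Charikar and L. Hu. Near-optimal explainable $k$-means for all dimensions. In \emph{SODA}, 2022. arXiv:2106.15566.
\bibitem[DFMR20]{DFMR20} S. Dasgupta, N. Frost, M. Moshkovitz, and C. Rashtchian. Explainable $k$-means and $k$-medians clustering. In \emph{ICML}, 2020.
\bibitem[EMN22]{EMN22} H. Esfandiari, V. Mirrokni, and S. Narayanan. Almost tight approximation algorithms for explainable clustering. In \emph{SODA}, 2022.
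\bibitem[FLPS16]{FLPS16} F. V. Fomin, D. Lokshtanov, F. Panolan, and S. Saurabh. Efficient computation of representative families with applications in parameterized and exact algorithms. \emph{J. ACM}, 63(4), 2016.
\bibitem[Fra82]{Fra82} P. Frankl. An extremal problem for two families of sets. \emph{European J. Combin.}, 3:125--127, 1982.
\bibitem[GJPS21]{GJPS21} B. Gamlath, X. Jia, A. Polak, and O. Svensson. Nearly-tight and oblivious algorithms for explainable clustering. In \emph{NeurIPS}, 2021.
\bibitem[GPSY23]{GPSY23} A. Gupta, M. R. Pittu, O. Svensson, and R. Yuan. The price of explainability for clustering. In \emph{FOCS}, 2023.
\bibitem[Kal84]{Kal84} G. Kalai. Intersection patterns of convex sets. \emph{Israel J. Math.}, 48:161--174, 1984.
\bibitem[KMN$^+$04]{KMN04} T. Kanungo, D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman, and A. Y. Wu. A local search approximation algorithm for $k$-means clustering. \emph{Comput. Geom.}, 28:89--112, 2004.
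\bibitem[LM21]{LM21} E. Laber and L. Murtinho. On the price of explainability for some clustering problems. In \emph{ICML}, 2021.
\bibitem[Mon85]{Mon85} B. Monien. How to find long paths efficiently. \emph{Ann. Discrete Math.}, 25:239--254, 1985.
\bibitem[MS21]{MS21} K. Makarychev and L. Shan. Near-optimal algorithms for explainable $k$-medians and $k$-means. In \emph{ICML}, 2021.
\bibitem[MS22]{MS22} K. Makarychev and L. Shan. Explainable $k$-means: don't be greedy, plant bigger trees! In \emph{STOC}, 2022.
\end{thebibliography}
\end{document}
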